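# The Minimax Price of Heterogeneity in Federated Instrumental Variable Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ clients holds $n$ observations from its own nonparametric instrumental variable model, and a server wants the average of their causal response functions. The first stages are unknown and may differ arbitrarily. The causal functions lie within distance $\Delta$ of their average. We bound the minimax error from above and below for all $N$, $n\ge2$ and $\Delta\in[0,1]$.

Up to an explicit number of clients $N_\Delta$, heterogeneity costs only a constant factor. Beyond it, federation saturates at a squared error proportional to $\Delta^{2s/(s+a)}$, where $s$ is the smoothness and $a$ is the degree of ill-posedness. For fixed $\Delta$, further clients reduce this error by the factor $\exp(-\Theta(\min\{\sqrt{\log(N/N_\Delta)},\,n\}))$, and no estimator does better.

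The upper bound comes from a multilevel method of moments with one round of communication. The lower bound holds even for a server that sees all the data. It hides the average effect behind a chain of random rotations in the first stages.

## 1 Introduction

Federated learning lets institutions fit a model together while their records stay in place. When treatment is confounded, a predictive model does not give the effect of an intervention, and instrumental variables (IV) are a standard remedy.

Consider hospitals that want a common dose-response curve and use a randomized encouragement as an instrument. The encouragement changes the dose differently in each hospital, and the curves themselves differ somewhat. Pooling the moment conditions weights the curves by unknown first stages. Averaging local estimates keeps the bias that each hospital incurs from its small sample. Recruiting more hospitals removes neither error.

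Geetika, Tyagi and Chatterjee (2025) introduced federated IV analysis, with the average of the clients' causal functions as its target. They federated the DeepGMM game of Bennett, Kallus and Schnabel (2019) and pointed to a tradeoff between heterogeneity and consistency. Their consistency theorem gives no rate and assumes one true parameter for all clients. It also needs each client's equilibrium error to lie below an identification gap at every scale, which leaves no room for error when the gap shrinks to zero. Three questions remain.

(A) Under what heterogeneity can the average causal function be estimated consistently?

(B) What accuracy is possible, and how much does it improve with more clients?

(C) Can a federated method reach the accuracy of a server that holds all the data?

We answer these questions for mildly ill-posed models with Sobolev smoothness. Our contributions are the following.

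1. We find the minimax error up to constants below a threshold $N_\Delta$. Above it we find the error up to constants in a stretched exponent, apart from a factor $\Delta^{o(1)}$ in a transition window (Theorem 1).
2. We show that ill-posedness amplifies heterogeneity. Differences of size $\Delta$ between clients force an error proportional to $\Delta^{s/(s+a)}$.
3. We show that uniform consistency is possible if and only if $Nn\to\infty$ and $\Delta/n\to0$ (Corollary 1).
4. We attain the upper bound with one message per client and one linear solve at the server.

### 1.1 Related work

For one population, Hall and Horowitz (2005) and Chen and Reiss (2011) established the classical rate. Kim et al. (2025), Meunier et al. (2024) and Baquet and Van Bever (2026) treat neural and kernel estimators. The classical lower bounds hold with a known first stage, so they cannot detect the obstruction studied here.

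Sample splitting against many-instrument bias goes back to Angrist and Krueger (1995). The second-order variance caused by many weak instruments is also well known (Mikusheva and Sun, 2022). The closest nonparametric work is Bibaut, Kallus and Lal (2024), who combine many small experiments that share one causal function. We use their cross-fold product of moments.

The contrast between pooling and averaging heterogeneous coefficients is classical in panel data (Pesaran and Smith, 1995). Chen et al. (2021), Su, Xu and Yang (2021) and Jiang and Vidyashankar (2026) study heterogeneous federated learning without endogeneity.

Several of our tools have precedents.

- The coarse-to-fine schedule is the full multigrid idea (Brandt, 1977).
- Unbiased estimation of polynomials that approximate an inverse underlies Robins et al. (2008) and Kong and Valiant (2018).
- A factor $e^{-C\sqrt{\log n}}$ appears in the lower bound of Aronow and Lopatto (2026) for variance estimation under rough design.
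- Loss of information about products of group elements is studied in synchronization (Abbe et al., 2018). Links between information contraction and functional inequalities are developed by Raginsky (2016).

This work differs from the above in two ways:

(a) both the causal functions and the unknown ill-posed operators vary across clients;

(b) the bounds hold jointly in $N$, $n$ and $\Delta$, including bounded $n$ and arbitrarily large $N$.

To our knowledge, no minimax rate was known for this problem with $\Delta>0$.

## 2 Preliminaries

Client $i\in[N]$ holds $n\ge2$ independent copies of $(X^i,Y^i,Z^i)\in\mathbb T^d\times\mathbb R\times[0,1]^p$, where $\mathbb T^d$ is the unit torus. Clients are independent, and
$$Y^i=g^i(X^i)+\epsilon^i,\qquad \mathbb E[\epsilon^i\mid Z^i]=0 .$$
The first stage of client $i$ is the operator $T^ih=\mathbb E[h(X^i)\mid Z^i=\cdot\,]$. The target is $\bar g=N^{-1}\sum_i g^i$. We drop the index $i$ when discussing one client.

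Let $\|h\|_r^2=\sum_{j\in\mathbb Z^d}(1+|j|^2)^r|\hat h(j)|^2$, with inner product $\langle\cdot,\cdot\rangle_r$. We write $\|\cdot\|$ for Lebesgue $L^2$ norms and $|\cdot|$ for Euclidean norms. The following assumptions hold for every client and every $h\in L^2$.

**Assumption 1 (Regularity).** The density of $(X,Z)$ is at most $\Lambda$, the density of $Z$ is at least $1/\Lambda$, and $\mathbb E[\epsilon^2\mid Z]\le\Lambda$. In particular, $\mathbb E[h(X)^2\mid Z]\le\Lambda^2\|h\|^2$.

**Assumption 2 (Instrument strength).** $\Lambda^{-1}\|h\|_{-a}\le\|Th\|\le\Lambda\|h\|_{-a}$.

**Assumption 3 (First-stage smoothness).** $\|Th\|_{H^t([0,1]^p)}\le\Lambda\|h\|$, where $t>0$.

**Assumption 4 (Heterogeneity).** $\|g^i\|_s\le1$ and $\|g^i-\bar g\|_s\le\Delta$, where $\Delta\in[0,1]$.

Assumption 2 is the two-sided link condition of Chen and Reiss (2011). No similarity between the operators $T^i$ is required. Put
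$$\kappa=ap/t,\qquad \omega=4a+d+\kappa .$$
We assume $s>d/2$, $a>d/2$ and $\kappa\ge d$. The model is empty unless the last two hold: Assumption 1 makes $T$ Hilbert–Schmidt, which forces $a>d/2$, and counting dimensions in Lemma 1 below forces $\kappa\ge d$.

**Definition 1 (Minimax error).** $\mathcal R(N,n,\Delta)$ is the infimum of the numbers $x$ for which some estimator satisfies $\mathbb P(\|\hat g-\bar g\|^2\le x)\ge3/4$ under all laws obeying Assumptions 1–4. The estimator may use all raw data and all client labels.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $(d,p,s,a,t,\Lambda)$.

For $m\ge1$, let $\mathcal G_m$ be the real trigonometric polynomials with frequencies $1+|j|^2\le m^2$. Let $\Pi_m$ be the projection onto $\mathcal G_m$, which is orthogonal in every $\langle\cdot,\cdot\rangle_r$. Then $\dim\mathcal G_m\asymp m^d$. For $h\in\mathcal G_m$, any $e$, and $r\ge-a$,
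$$\|h\|\le\|e\|+m^a\|e-h\|_{-a},\qquad \|e-\Pi_me\|_{-a}\le m^{-r-a}\|e\|_r. \tag{1}$$
Finally, define
$$v_n(m)=\frac1n+\frac{m^{2a+\kappa}}{n^2},\qquad V_n(m)=m^{2a+d}\,v_n(m).$$
Since $\kappa\ge d$, for $m\ge1$ we have
$$m^\omega/n^2\le V_n(m)\le (m^\omega/n^2)^{1/2}+m^\omega/n^2. \tag{2}$$

## 3 Federated Multilevel Method of Moments

### 3.1 Client-local training

We first fix the moment functions. They are the same for all clients.

**Lemma 1.** There are constants $c_A,C_A>0$ and, for each $m\ge1$, a vector $f_m$ of $O(m^\kappa)$ bounded functions with the following properties.

1. The map $A_mh=\mathbb E[f_m(Z)h(X)]$ satisfies $|A_mh|^2\le C_A\|h\|_{-a}^2$ for all $h$, and $|A_mh|^2\ge c_A\|h\|_{-a}^2$ for $h\in\mathcal G_m$.
2. If $\mathbb E[\rho^2\mid Z]\le\sigma^2$, the average of $f_m(Z)\rho$ over $\nu$ observations has covariance at most $(\Lambda\sigma^2/\nu)I$.

A *response* is a function $\rho$ of one observation, such as $Y$ or $u(X)$. It is an *$(e,\sigma)$-response* if
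$$\mathbb E[\rho\mid Z]=Te,\qquad \mathbb E[\rho^2\mid Z]\le\sigma^2,\qquad \|e\|\le\sigma .$$

To fit a response at resolution $\mu$, a client plays the zero-sum game
$$\min_{h\in\mathcal G_\mu}\max_\tau\ \tau\cdot\mathbb E[f_\mu(Z)(\rho-h(X))]-\tfrac12|\tau|^2 .$$
One *step* uses two fresh batches of size $\nu$, with empirical means $\hat{\mathbb E}'$ and $\hat{\mathbb E}''$. The maximizer best-responds on one batch and the minimizer descends on the other. That is, $h\leftarrow h+G/C_A$, where $G\in\mathcal G_\mu$ is defined by
$$\langle G,u\rangle_{-a}=\hat{\mathbb E}'[f_\mu(Z)u(X)]\cdot\hat{\mathbb E}''[f_\mu(Z)(\rho-h(X))]\qquad(u\in\mathcal G_\mu). \tag{3}$$

Let $q=1-c_A/C_A$ and fix an integer $R\ge1$ with $q^R\le2^{-s-a-1}$. Put $c_1=1/(40R)$, and let $c_0\le c_1$ be a small constant. Call a pair $(m,k)$, with $k$ an integer, *admissible* if
$$0\le k\le c_0n,\qquad 1\le m\le c_02^kn^{2/\omega}.$$

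Local training starts at $h=0$. It visits, in increasing order, the resolutions $\mu_l=2^{l-k}m$ for all integers $l\le k$ with $\mu_l\ge1$. At level $l$ it makes $R$ steps with batch size
$$\nu_l=\lfloor c_1n2^{-|l|/2}\rfloor\quad(l\le0),\qquad \nu_l=\lfloor c_1n/k\rfloor\quad(l\ge1).$$
All batches are nonempty, and at most $n/4$ observations are used. The output $\hat L\rho\in\mathcal G_m$ is linear in $\rho$. We also declare $(m,k)=(1,0)$ admissible for every $n$, and for this pair we set $\hat L=0$ and use no data.

**Lemma 2.** For admissible $(m,k)$ there is a linear map $L$, depending on the client, such that every $(e,\sigma)$-response has $\mathbb E\hat L\rho=Le$. Moreover:

(a) $\|e-Le\|_{-a}\lesssim m^{-r-a}\|e\|_r$ for $r\in\{-a,0,s\}$;

(b) $\operatorname{Var}\langle\hat L\rho,u\rangle_{-a}\lesssim e^{Ck^2}\sigma^2v_n(m)\|u\|_{-a}^2$ for all $u$.

The last $k$ levels go beyond the resolution that one client can estimate stably. They reduce the bias geometrically and inflate the variance, which the server can then average away.

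### 3.2 The federated moment equation

The server works at a resolution $M\ge m$. Each client splits its sample into two halves. On the first half it runs local training, and with the unused observations of that half it forms
$$\xi(\rho)=\hat{\mathbb E}\big[f_M(Z)\big(\rho-(\hat L\rho)(X)\big)\big].$$
It forms $\xi'(\rho)$ in the same way from the second half. Both averages contain $\gtrsim n$ observations. For $u\in\mathcal G_M$, set
$$\hat D^i(\rho,u)=\langle\hat L\rho,u\rangle_{-a}+c_A^{-1}\,\xi(\rho)\cdot\xi'(u(X)).$$
The estimator $\hat g\in\mathcal G_M$ solves
$$\frac1N\sum_{i=1}^N\hat D^i\big(Y-\hat g(X),u\big)=0\qquad\text{for all }u\in\mathcal G_M. \tag{4}$$
By linearity, each client sends just one vector and one square matrix of dimension $\dim\mathcal G_M$. We set $\hat g=0$ if (4) is singular or if $M$ is below a fixed constant.

The first term of $\hat D^i$ averages, with equal weights, what the clients fit locally. The second pools the moment conditions for what remains. The unknown pooling weights therefore act only on the part of $g^i-\bar g$ that local training misses.

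**Proposition 1.** There is a constant $C_1$ with the following property. Let $(m,k)$ be admissible, let $M\ge m$, and suppose
$$\Delta m^{-s-a}\le M^{-s-a},\qquad e^{C_1k^2}V_n(M)\le NM^{-2s}.$$
Then $\|\hat g-\bar g\|^2\lesssim M^{-2s}$ with probability at least $3/4$.

The proofs for this section are in Appendix A.

## 4 The Limits of Federation

### 4.1 Minimax error and consistency

Define a sampling term and a heterogeneity term,
$$\mathcal S=(Nn)^{-\frac{2s}{2s+2a+d}}+(Nn^2)^{-\frac{2s}{2s+\omega}},\qquad \mathcal H=\Delta^{\frac{2s}{s+a}}\,n^{-\frac{4s}{\omega}} .$$
The second summand of $\mathcal S$ equals $\mathcal H$ when the number of clients is
$$N_\Delta=n^{4s/\omega}\,\Delta^{-(2s+\omega)/(s+a)} .$$
In particular $N_1=n^{4s/\omega}$ and $N_0=\infty$. Let $\ell(x)=\min\{n,\sqrt{\log\max(x,1)}\}$.

**Theorem 1.** Let $\Lambda$ exceed a constant that depends only on $(d,p,s,a,t)$. For all $N\ge1$, $n\ge2$ and $\Delta\in[0,1]$,
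$$c\Big(\mathcal S+\mathcal H\,e^{-C\ell(N/N_1)}\Big)\ \le\ \mathcal R(N,n,\Delta)\ \le\ C\Big(\mathcal S+\mathcal H\,e^{-c\,\ell(N/N_\Delta)}\Big).$$
The one-round estimator (4) attains the upper bound.

The proof is in Appendix C. The term $\mathcal S$ is the baseline for a common causal function: the classical rate plus the variance from many weak instruments. The main content of the theorem is the second term.

**Remark 1 (Three regimes).**

1. If $N\le N_\Delta$, then $\mathcal H\le\mathcal S$, so $\mathcal R\asymp\mathcal S$. Heterogeneity costs only a constant factor.
2. If $N\ge N_\Delta/\Delta$, then $\ell(N/N_1)\asymp\ell(N/N_\Delta)$ and $\mathcal S$ is absorbed by (9) below. Up to constant factors,
$$\mathcal R=\Delta^{\frac{2s}{s+a}}\,n^{-\frac{4s}\omega}\exp\Big(-\Theta\big(\min\{\sqrt{\log(N/N_\Delta)},\,n\}\big)\Big).$$
As $N\to\infty$, the error stops at $\Delta^{2s/(s+a)}e^{-\Theta(n)}$.
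3. In between, $\mathcal He^{-C\sqrt{\log(1/\Delta)}}\lesssim\mathcal R\lesssim\mathcal H$. For fixed $\Delta>0$, these bounds differ by a constant factor.

**Remark 2 (An example).** Let $d=p=1$ and $s=a=t=2$. Then $\mathcal H=\Delta n^{-4/5}$, which is linear in $\Delta$ although it is a squared error. At $\Delta=1$, one client achieves $n^{-4/9}$, and $n^{4/5}$ clients achieve $n^{-4/5}$. No polynomial number of clients improves this exponent. A fixed improvement takes $\exp(\Theta(\log^2n))$ clients.

**Corollary 1 (Consistency).** Along any sequence of triples $(N,n,\Delta)$, we have $\mathcal R\to0$ if and only if $Nn\to\infty$ and $\Delta/n\to0$.

*Proof.* We have $\mathcal S\to0$ exactly when $Nn\to\infty$, and $\Delta/n\to0$ implies $\mathcal H\to0$. If $\Delta/n\not\to0$, then along a subsequence $n$ is bounded and $\Delta$ is bounded below. There $\mathcal R\gtrsim\mathcal He^{-Cn}$ stays away from zero. ∎

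### 4.2 The obstruction

The lower bound rests on the following statement, proved in Appendix B.

**Proposition 2.** For $\Lambda$ as in Theorem 1, there are constants $m_1,C_2\ge1$ with the following property. Let $m$ and $M$ be powers of two with $m_1\le m\le M$, and let $0\le k\le\log m$ be an integer. If $k=0$, suppose $M=m$. If $k\ge1$, suppose $2^k(m/M)^{s+a}\le\Delta$. If either $k\ge n$ or
$$Nm^{-2s}\left(\frac{C_2(k+1)^8}{V_n(m)}\right)^{k+1}\le1, \tag{5}$$
then $\mathcal R(N,n,\Delta)\gtrsim M^{-2s}$.

In the construction, all clients share a component $\theta$ at frequency $M$. Each client's moment conditions tie $\theta$ to $k$ small private components at frequency $m$, through $k$ private rotations. Only the end of this chain is tied to the outcome. Each client identifies $\theta$ from unlimited data, but with $n$ observations the information contracts at every link.

**Remark 3 (Client labels are necessary).** The population objective of FedDeepGMM depends only on the mixture of the clients' laws. Take $k=0$ in (7) below, and give two clients the vectors $\zeta$ and $-\zeta$. They share a causal function that depends on $\theta$, but their mixture does not depend on $\theta$. So the mixture does not identify $\bar g$ in this model, even when $\Delta=0$.

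## An Open Problem

Our estimator uses linear sieves and is tuned with knowledge of $(s,a,t,\Lambda,\Delta)$. We do not know whether the same bounds can be reached adaptively or with learned features. The constant in the stretched exponent and the remaining factor in the third regime of Remark 1 are also open.

# Appendix

## A Proofs for the Estimator

For independent random vectors $\xi,\xi'$ with means $x,x'$ and covariances $\Sigma,\Sigma'$, we use the identity
$$\operatorname{Var}(\xi\cdot\xi')=x'^\top\Sigma x'+x^\top\Sigma'x+\operatorname{tr}(\Sigma\Sigma'). \tag{6}$$
In this appendix, unit vectors, adjoints and covariances in function spaces refer to $\langle\cdot,\cdot\rangle_{-a}$.

### A.1 Proof of Lemma 1

Let $f_m$ be a Lebesgue-orthonormal basis of the piecewise polynomials of degree at most $\lceil t\rceil$ on the grid of mesh $1/\lceil C_0m^{a/t}\rceil$. It has $O(m^\kappa)$ elements. The density of $Z$ is at most $\Lambda$. This gives part 2 directly, and it gives the upper bound in part 1 by Bessel's inequality and Assumption 2.

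Let $h\in\mathcal G_m$ and $F=Th$, and let $\tilde F$ be the Lebesgue projection of $F$ onto the span of $f_m$. Standard polynomial approximation, Assumption 3 and (1) give
$$\|F-\tilde F\|\lesssim C_0^{-t}m^{-a}\|h\|\le C_0^{-t}\|h\|_{-a}.$$
Also,
$$\Lambda^{-1}\|F\|^2\le\mathbb E[F\tilde F]+\mathbb E[F(F-\tilde F)]\le\|F\|\,|A_mh|+\Lambda\|F\|\,\|F-\tilde F\|.$$
Divide by $\|F\|$, apply Assumption 2, and take $C_0$ large. ∎

### A.2 Proof of Lemma 2

The case $(m,k)=(1,0)$ is immediate, so assume that training is run.

**The mean.** At resolution $\mu$, put $S=A_\mu^*A_\mu/C_A$. Then $0\preceq S\preceq I$, and $I-\Pi_\mu S$ has norm at most $q$ on $\mathcal G_\mu$. The batches are fresh, so the mean iterate follows
$$\bar h\leftarrow\bar h+\Pi_\mu S(e-\bar h).$$
This recursion is linear in $e$ and defines $L$. After a step, $\bar h-\Pi_\mu e$ becomes
$$(I-\Pi_\mu S)(\bar h-\Pi_\mu e)+\Pi_\mu S(e-\Pi_\mu e).$$
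By (1), the bias $B=\|e-\bar h\|_{-a}$ therefore satisfies
$$B_{\rm new}\le qB+2\mu^{-r-a}\|e\|_r.$$

Let $x=\mu^{r+a}B/\|e\|_r$. Initially $x\le2^{s+a}$, because the first resolution is below 2. One level, followed by the doubling of $\mu$, changes $x$ to at most
$$2^{s+a}\big(q^Rx+2/(1-q)\big)\le x/2+C.$$
Hence $B\lesssim\mu^{-r-a}\|e\|_r$ at every step. This proves (a).

**The variance.** Condition on the past and let $u\in\mathcal G_\mu$ be a unit vector. By Lemma 1, the first factor in (3) has mean of norm $\lesssim1$ and covariance $\lesssim(\mu^{2a}/\nu)I$. The second has mean of norm $\lesssim\|e-h\|_{-a}$ and covariance $\lesssim((\sigma^2+\|h\|^2)/\nu)I$. Both have dimension $O(\mu^\kappa)$. By (6) and (1),
$$\operatorname{Var}\big(\langle G,u\rangle_{-a}\mid\text{past}\big)\lesssim v_\nu(\mu)\big(\sigma^2+\mu^{2a}\|e-h\|_{-a}^2\big).$$

Let $U$ be the operator norm of the covariance of $h$. The bias bound with $r=0$ gives $\mathbb E\|e-h\|_{-a}^2\lesssim\mu^{-2a}\sigma^2+\mu^dU$. The law of total variance then yields
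$$U_{\rm new}\le\big(q^2+CV_\nu(\mu)\big)U+C\sigma^2v_\nu(\mu).$$

For the visited levels $l\le0$,
$$v_{\nu_l}(\mu_l)\lesssim2^{|l|/2}v_n(\mu_0),\qquad V_{\nu_l}(\mu_l)\lesssim V_n(\mu_0)\lesssim c_0^{\omega/2},$$
where the last bound is (2). Since $q^{2R}\le1/4$, we can fix $c_0$ so that the $R$ multipliers of each such level have product at most $1/2$. After these levels,
$$U\lesssim\sigma^2v_n(\mu_0)\sum_{l\le0}2^{-|l|/2}\lesssim\sigma^2v_n(m).$$

At most $Rk$ steps remain. In each of them, $v_\nu(\mu)\lesssim k^2v_n(m)$ and $V_\nu(\mu)\lesssim k^22^{\omega k}$. So each multiplies $U+\sigma^2v_n(m)$ by at most $e^{Ck}$. This proves (b). ∎

### A.3 Proof of Proposition 1

Write $\Gamma$ for a factor $e^{Ck^2}$ whose constant may change from line to line. Let $u\in\mathcal G_M$ be a unit vector and let $\rho$ be an $(e,\sigma)$-response. Note that $u(X)$ is a $(u,CM^a)$-response.

**The mean.** The two halves are independent, so $\hat D^i(\rho,u)$ has mean
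$$D^i(e,u)=\langle Le,u\rangle_{-a}+c_A^{-1}A_M(e-Le)\cdot A_M(u-Lu).$$
Put $x=\|u-Lu\|_{-a}$. Since $u-Lu\in\mathcal G_M$, Lemma 1 gives
$$D^i(u,u)\ge1-x+x^2\ge3/4.$$
Lemma 2(a) gives $x\lesssim1$, and therefore
$$|D^i(e,u)-\langle e,u\rangle_{-a}|\lesssim\|e-Le\|_{-a}.$$

**The variance.** By (1), (2) and Lemma 2,
$$\mathbb E\|\hat L\rho\|^2\lesssim\sigma^2+\Gamma\sigma^2V_n(m)\lesssim\Gamma\sigma^2.$$
Conditioning on $\hat L\rho$ splits the covariance $\Sigma$ of $\xi(\rho)$ into two positive semidefinite matrices.

- The expected conditional covariance has rank $O(M^\kappa)$ and norm $\lesssim\Gamma\sigma^2/n$.
- The covariance of $A_M\hat L\rho$ has rank $O(m^d)$ and norm $\lesssim\Gamma\sigma^2v_n(m)$.

Admissibility gives $m^dv_n(m)^2\lesssim m^d/n^2+(m^\omega/n^2)\,m^\kappa/n^2\lesssim\Gamma M^\kappa/n^2$. Hence
$$\|\Sigma\|_{\rm op}\lesssim\Gamma\sigma^2v_n(M),\qquad \|\Sigma\|_F\lesssim\Gamma\sigma^2M^{\kappa/2}/n.$$
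The same bounds hold for $\xi'(u(X))$ with $\sigma=CM^a$. By (6) and Lemma 2(b),
$$\operatorname{Var}\hat D^i(\rho,u)\lesssim\Gamma v_n(M)\big(\sigma^2+M^{2a}\|e-Le\|_{-a}^2\big).$$
Choose $C_1$ so that this last $\Gamma$ is at most $e^{C_1k^2}$.

**The linear system.** In an orthonormal basis of $\mathcal G_M$, write (4) as $\hat{\mathbf D}(\hat g-\Pi_M\bar g)=\hat{\mathbf r}$. The vector $\hat{\mathbf r}$ comes from the responses $Y-(\Pi_M\bar g)(X)$. For client $i$, this is an $(e^i,C)$-response with
$$e^i=(g^i-\bar g)+(\bar g-\Pi_M\bar g).$$
Apply Lemma 2(a) with $r=s$ to the first summand and with $r=-a$ to the second. This gives
$$\|e^i-L^ie^i\|_{-a}\lesssim\Delta m^{-s-a}+M^{-s-a}\lesssim M^{-s-a}.$$
The average of the $e^i$ is orthogonal to $\mathcal G_M$. The mean and variance bounds, with independence across clients, now give
$$\mathbb E|\hat{\mathbf r}|^2\lesssim M^{-2s-2a}+\Gamma M^dv_n(M)/N\lesssim M^{-2s-2a}.$$

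The entries of $\hat{\mathbf D}$ come from responses $u'(X)$ with $u'$ a unit vector. Thus
$$\mathbb E\|\hat{\mathbf D}-\mathbb E\hat{\mathbf D}\|_F^2\lesssim\Gamma M^{2d+2a}v_n(M)/N\lesssim M^{d-2s}.$$
The least singular value of $\mathbb E\hat{\mathbf D}$ is at least $3/4$, and $s>d/2$. If $M$ exceeds a constant, Markov's inequality shows that with probability at least $3/4$ both $\|\hat{\mathbf D}^{-1}\|_{\rm op}\le2$ and $|\hat{\mathbf r}|\lesssim M^{-s-a}$. On that event,
$$\|\hat g-\bar g\|\le2M^a|\hat{\mathbf r}|+M^{-s}\lesssim M^{-s}.$$
For bounded $M$, the estimator $0$ suffices. ∎

## B Proof of the Lower Bound

Fix $m,M,k$ as in Proposition 2, with $m_1$ large. Put $\gamma=(a-d/2)/2>0$.

### B.1 The hard instances

**Wavelets.** Take a sufficiently regular periodized Daubechies basis $\{1\}\cup\{\psi_\lambda\}$ of $L^2(\mathbb T^d)$, and let $|\lambda|$ denote the level. We use these standard facts (Giné and Nickl, 2016, Chapter 4).

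- Level $l$ has $O(2^{ld})$ wavelets, with supports of diameter $O(2^{-l})$.
- $\sup_x\sum_{|\lambda|=l}|\psi_\lambda(x)|\lesssim2^{ld/2}$.
- $\|h\|_r^2\asymp(\int h)^2+\sum_\lambda2^{2r|\lambda|}\langle h,\psi_\lambda\rangle_0^2$ for $r\in\{-a,s\}$.

Write $\tilde\psi_\lambda=2^{-a|\lambda|}\psi_\lambda$ and $h_\lambda=\langle h,\tilde\psi_\lambda\rangle_0$.

**Cubes and cells.** Partition $\mathbb T^d$ into $D\asymp m^d$ congruent *cubes*, each large enough to contain the support of a wavelet of any level at least $\log_2m$. Partition $(1/3,2/3)^p$ into $\asymp m^\kappa$ congruent cubical *cells*. Form disjoint groups $j=1,\dots,k+1$ of $K\asymp m^\kappa/(k+1)$ cells each. In cell $r$ of group $j$, place a bump $\chi_{jr}$, a rescaled copy of one fixed nonzero smooth function with values in $[0,1]$ and compact support inside the cell.

Choose $J\asymp m^d/(k+1)$ with $J\le K/16$ and $(k+1)J\le D$. Take disjoint sets $S_0,\dots,S_k$ of $J$ cubes each. Select one wavelet of level $\log_2M$ in each cube of $S_0$, and one of level $\log_2m$ in each cube of $S_1,\dots,S_k$. Let $h_{(j)}\in\mathbb R^J$ list the $h_\lambda$ for the wavelets selected in $S_j$.

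For $\iota\in[D]$, let $\Psi_\iota(x,y)$ be the function $\tilde\psi_\lambda(x)$ selected in cube $\iota$, or $0$ if there is none. Let $\Psi_0(x,y)=m^{-a}y$. Put
$$\alpha_\iota=2\sqrt{k+1}\,\|\Psi_\iota\|_\infty,\qquad \pi_0=\tfrac12,\qquad \pi_\iota=\tfrac1{2D}\quad(\iota\ge1),$$
where $y\in\{-1,1\}$. Since $M\ge m$ and $a>d/2$,
$$\alpha_\iota\lesssim\sqrt{k+1}\,m^{-2\gamma},\qquad \pi_\iota\alpha_\iota^2\lesssim(k+1)m^{-2a}.$$

**The remaining wavelets.** Order the unselected wavelets by level and the real Fourier basis of $\mathbb T^p$ by frequency. Match them in order, so that $\lambda$ corresponds to a Fourier function $e_\lambda$. Let $\chi_0$ be a smooth cutoff supported in $(0,1/3)^p$ and equal to 1 on a cube of side $1/4$. Put $\varphi_\lambda(z)=\chi_0(z)e_\lambda(4z)$. These functions are uniformly bounded. The frequency of $e_\lambda$ is $O(2^{|\lambda|d/p})$ and $dt/p\le a$, so
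$$\Big\|\sum x_\lambda\varphi_\lambda\Big\|^2\asymp\sum x_\lambda^2,\qquad \Big\|\sum x_\lambda\varphi_\lambda\Big\|_{H^t}^2\lesssim\sum2^{2a|\lambda|}x_\lambda^2.$$

**The chain.** Fix a unit vector $\theta\in\mathbb R^J$. For $O_1,\dots,O_k\in SO(J)$, put $\theta_0=\theta$ and $\theta_j=O_j\theta_{j-1}$. With a small constant $c_*$, let
$$\beta=c_*2^k(m/M)^{s+a}m^{-s}\le m^{-s}.$$
Define $J\times(D+1)$ matrices with columns indexed by $\iota=0,\dots,D$.

- For $j\le k$, $W_j$ has $O_j$ in the columns $S_{j-1}$ and $-I/2$ in the columns $S_j$.
- $W_{k+1}$ has $I$ in the columns $S_k$ and $\beta\theta_k$ in column $0$.

All other columns vanish. Given vectors $\zeta_{jr}\in\mathbb R^J$, consider the function
$$1+c\sum_{\lambda\text{ unselected}}\tilde\psi_\lambda(x)\varphi_\lambda(z)+\sqrt{k+1}\sum_{j,r}\chi_{jr}(z)\sum_\iota(W_j^\top\zeta_{jr})_\iota\Psi_\iota(x,y). \tag{7}$$
It will be the client's density with respect to the uniform law on $\mathbb T^d\times\{-1,1\}\times[0,1]^p$. The first series converges uniformly because $a>d/2$, and we choose $c$ so that this term is at most $1/2$ in absolute value.

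Put $w_{jr\iota}=\alpha_\iota(W_j^\top\zeta_{jr})_\iota$. Call group $j$ *good* if

- the $K\times J$ matrix with rows $\zeta_{jr}$ has all singular values in $[\sqrt K/2,\,3\sqrt K/2]$, and
- $|w_{jr\iota}|\le m^{-\gamma}$ for all $r$ and $\iota$.

The singular values of a standard Gaussian $K\times J$ matrix lie within $\sqrt J+x$ of $\sqrt K$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). The columns of $W_j$ have norm at most 1, and $k\le\log m$. Take $x=\sqrt K/4$ and apply a union bound to the Gaussian variables $w_{jr\iota}$. It follows that independent standard Gaussian $\zeta_{jr}$ make a group good with probability at least $1-e^{-m^c}$, for every $W_j$.

**The prior.** Given $\theta$, generate the clients independently. For each one, draw independent Haar rotations $O_1,\dots,O_k$. Then, independently for each group, draw standard Gaussian $\zeta_{jr}$ conditioned on that group being good.

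**Lemma 3.** For small $c_*$ and large $\Lambda$, every federation drawn from this prior satisfies Assumptions 1–4. The coefficients of $\bar g$ on the wavelets $\psi_\lambda$ selected in $S_0$ form the vector $c_*M^{-s}\theta$.

*Proof.* The selected wavelets have disjoint supports, and so do the bumps and $\chi_0$. Hence (7) lies in $[1/2,3/2]$. It is a density under which $Z$ is uniform. We have
$$Th=\int h+c\sum_{\lambda\text{ unselected}}h_\lambda\varphi_\lambda+\sqrt{k+1}\sum_{j,r}\chi_{jr}\;\zeta_{jr}\cdot E_jh,$$
where $E_jh=O_jh_{(j-1)}-h_{(j)}/2$ for $j\le k$, and $E_{k+1}h=h_{(k)}$.

The map $(h_{(j)})_j\mapsto(E_jh)_j$ is an isometry plus a map of norm at most $1/2$. By goodness, the last term of $Th$ has squared norm of order
$$(k+1)m^{-\kappa}K\sum_j|E_jh|^2\asymp\sum_j|h_{(j)}|^2.$$
The last two terms of $Th$ have disjoint supports, and both vanish on $(2/3,1)^p$. Thus $\|Th\|^2\asymp(\int h)^2+\sum_\lambda h_\lambda^2$, which is Assumption 2.

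By scaling for integer orders, and then by interpolation, the $H^t$ norm of a combination of the bumps is at most $Cm^{\kappa t/p}=Cm^a$ times its $L^2$ norm. Also $\sum_j|h_{(j)}|^2\le m^{-2a}\|h\|^2$. Together with the bound for the $\varphi_\lambda$, this gives Assumption 3. None of these constants depends on $m$, $M$ or $k$.

Let $g$ be the combination of selected wavelets with
$$g_{(j)}=\beta m^{-a}2^{j-k}\theta_j\qquad(0\le j\le k).$$
Then $E_jg=0$ for $j\le k$, and $E_{k+1}g=\beta m^{-a}\theta_k$. Comparing with (7) gives $Tg=\mathbb E[Y\mid Z]$, so $g$ is the client's causal function.

The part of $g$ in $S_0$ is common to all clients. Its wavelet coefficients are $c_*M^{-s}\theta$, and its $\|\cdot\|_s$ norm is $\lesssim c_*$. The rest of $g$ is absent if $k=0$, and otherwise has $\|\cdot\|_s$ norm $\lesssim\beta m^s\le c_*\Delta$. This gives Assumption 4. Assumption 1 follows from $|Y|=1$ and $\|g\|\le1$. ∎

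### B.2 Reduction to Gaussian observations

Fix an integer $b\ge1$. For a matrix $W$, define a random observation $\Omega$ as follows. Draw hidden, unconditioned standard Gaussian vectors $\zeta_1,\dots,\zeta_K$. Then reveal $n$ conditionally independent triples
$$\Big(r,\ \iota,\ \alpha_\iota(W^\top\zeta_r)_\iota+\frac{\mathsf g}{3b}\Big),$$
where $r$ is uniform on $[K]$, $\iota\sim\pi$ and $\mathsf g\sim\mathcal N(0,1)$, all independent. Let $Q_W$ be the law of $\Omega$.

In the *Gaussian experiment*, each client draws its Haar rotations and reveals conditionally independent $\Omega_j\sim Q_{W_j}$ for $j=1,\dots,k+1$.

**Lemma 4.** Suppose (5) holds with some $C_2\ge1$. There is a choice $b\lesssim k+1$, not depending on $C_2$, for which the following holds. A randomized map, not depending on $\theta$, turns the Gaussian experiment into data within total variation $1/4$ of the data generated under the prior.

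*Proof.* We first turn a noisy number into a random sign with almost the right mean. Write $\arcsin x=\sum_ja_jx^j$, where $a_j\ge0$ and $\sum_ja_j=\arcsin1<1.6$. The trigonometric polynomial $P(x)=\sum_{j\le b}a_j\sin^jx$ satisfies $|P(x)-x|\le1.6|x|^{b+1}$ for $|x|\le1$. The moduli of its Fourier coefficients sum to at most $1.6$.

Multiply the coefficient at frequency $j$ by $e^{j^2/(2b^2)}$ to obtain $\tilde P$. Then $|\tilde P|\le1.6\sqrt e<3$ and $\mathbb E\tilde P(x+\mathsf g/b)=P(x)$. So $F(x)=\tilde P(3x)/3$ takes values in $[-1,1]$, and
$$\big|\mathbb EF\big(w+\mathsf g/(3b)\big)-w\big|\le|3w|^{b+1}\qquad(|w|\le1/3).$$

Next, given $Z=z$ in cell $(j,r)$, one can sample exactly from (7) in three steps.

1. Draw $\iota\sim\pi$.
2. Draw a sign $\mathsf s$ with mean $w_{jr\iota}$.
3. Draw $(X,Y)$ with density $1+\mathsf s\chi_{jr}(z)\Psi_\iota/\|\Psi_\iota\|_\infty$, reading $0/0$ as $0$. The reference law is uniform, conditioned on $X$ lying in cube $\iota$ when $\iota\ge1$.

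Averaging over $\iota$ and $\mathsf s$ recovers (7).

To simulate a client's $l$-th observation, draw $Z$ uniformly. If it lies in no group, sample $(X,Y)$ from (7), which is known there. If it lies in group $j$, read the $l$-th triple $(r,\iota,x)$ of $\Omega_j$. Redraw $Z$ uniformly in cell $(j,r)$, draw $\mathsf s$ with mean $F(x)$, and perform step 3.

Couple the conditioned and unconditioned vectors $\zeta$, and then couple the signs. The total variation error is at most
$$N(k+1)e^{-m^c}+Nn(3m^{-\gamma})^{b+1}.$$
Since $V_n(m)\le2m^\omega/n$, condition (5) implies $Nn\le m^{C(k+1)}$, with $C$ independent of $C_2$. Take $b$ to be a large constant multiple of $k+1$. As $k\le\log m$, the error is at most $1/4$ for large $m_1$. ∎

**Lemma 5.** Let $W,W'$ have operator norm at most 2, and suppose corresponding columns have equal norms. With $b$ as in Lemma 4,
$$\mathrm{KL}(Q_W\|Q_{W'})\le\eta J\|W-W'\|_F^2,\qquad \eta=C(k+1)^8/V_n(m).$$

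*Proof.* Revealing the $\zeta_r$ can only increase the divergence. Writing $W_\iota$ for a column, this gives the bound
$$\tfrac92b^2n\sum_\iota\pi_\iota\alpha_\iota^2|W_\iota-W'_\iota|^2\lesssim(k+1)^3nm^{-2a}\|W-W'\|_F^2.$$

For a second bound, condition only on the labels $(r_l,\iota_l)_{l\le n}$. After scaling by $3b$, the observed numbers are centered Gaussian with covariance $\Sigma\succeq I$, where
$$\Sigma_{ll'}=\mathbf 1_{l=l'}+9b^2\,\mathbf 1_{r_l=r_{l'}}\,\alpha_{\iota_l}\alpha_{\iota_{l'}}(W^\top W)_{\iota_l\iota_{l'}}.$$
The sum of the two divergences between such Gaussians is
$$\tfrac12\operatorname{tr}\big[\Sigma^{-1}(\Sigma-\Sigma')\Sigma'^{-1}(\Sigma-\Sigma')\big]\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$
The diagonal of $\Sigma-\Sigma'$ vanishes because the column norms agree. Averaging the off-diagonal terms over the labels gives
$$\mathrm{KL}(Q_W\|Q_{W'})\lesssim\frac{b^4n^2(k+1)^2m^{-4a}}{K}\,\|W^\top W-W'^\top W'\|_F^2\lesssim(k+1)^7n^2m^{-4a-\kappa}\|W-W'\|_F^2.$$
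Take the smaller of the two bounds and use $J\asymp m^d/(k+1)$. ∎

### B.3 Information along a chain of rotations

Let $\mathsf U$ be the uniform law on the unit sphere of $\mathbb R^J$, with $J\ge3$. Let $\mathcal W_2$ be the quadratic Wasserstein distance for the Euclidean metric. The sphere has Ricci curvature $J-2$, so the transportation inequality of Otto and Villani (2000) gives, for every law $\mathsf P$ on it,
$$\mathcal W_2^2(\mathsf P,\mathsf U)\le\frac2{J-2}\,\mathrm{KL}(\mathsf P\|\mathsf U). \tag{8}$$

**Lemma 6.** Let $\mathbb P_\theta$ be the law of one client's observations $(\Omega_1,\dots,\Omega_{k+1})$. There is a law $\mathbb P_*$, not depending on $\theta$, such that
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le\beta^2J(12\eta)^{k+1}.$$

*Proof.* Fix $\theta$. Let $\mathsf P_j$ be the conditional law of $\theta_j$ given $\Omega_{\le j}$, and put $\delta_j=\mathbb E\,\mathcal W_2^2(\mathsf P_j,\mathsf U)$. Then $\delta_0\le4$. We claim that $\delta_j\le12\eta\,\delta_{j-1}$ for $1\le j\le k$.

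Since $O_j$ is Haar, $\theta_j$ is uniform and independent of $(\theta_{j-1},\Omega_{<j})$. Also $\Omega_j$ is independent of $\Omega_{<j}$, and its law $\bar Q_j$ does not depend on $\theta$. The chain rule for mutual information gives
$$\mathbb E\,\mathrm{KL}(\mathsf P_j\|\mathsf U)=I(\theta_j;\Omega_j\mid\Omega_{<j})=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\Omega_j\mid\theta_j,\Omega_{<j})\,\big\|\,\bar Q_j\big).$$

Given $\theta_j$ and $\Omega_{<j}$, the rotation $O_j$ is distributed as follows: draw $u\sim\mathsf P_{j-1}$, then draw a uniform rotation that sends $u$ to $\theta_j$. Drawing the vector from $\mathsf U$ instead would produce a Haar rotation.

Couple $u\sim\mathsf P_{j-1}$ and $u'\sim\mathsf U$ optimally. Let $O'$ be a uniform rotation that sends $u'$ to $\theta_j$. Let $\Theta$ be the rotation that sends $u$ to $u'$ in a plane containing both and fixes the orthogonal complement. Then $O=O'\Theta$ has the conditional law of $O_j$, the matrix $O'$ is Haar, and
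$$\|O-O'\|_F^2=\|\Theta-I\|_F^2=2|u-u'|^2.$$
Joint convexity of the divergence and Lemma 5 give $\mathbb E\,\mathrm{KL}(\mathsf P_j\|\mathsf U)\le2\eta J\delta_{j-1}$. By (8),
$$\delta_j\le\frac{4J}{J-2}\,\eta\,\delta_{j-1}\le12\eta\,\delta_{j-1},$$
which proves the claim.

Let $\bar Q_{k+1}$ be the law of $\Omega_{k+1}$ when $\theta_k$ is replaced by a uniform vector, and let $\mathbb P_*=\bar Q_1\otimes\dots\otimes\bar Q_{k+1}$. The first $k$ observations have the same joint law under $\mathbb P_\theta$ and $\mathbb P_*$. For the last one, couple $\mathsf P_k$ with $\mathsf U$ optimally and use convexity and Lemma 5 again. This gives
$$\mathrm{KL}(\mathbb P_\theta\|\mathbb P_*)\le\eta J\beta^2\delta_k\le4\eta J\beta^2(12\eta)^k.\qquad∎$$

### B.4 Proof of Proposition 2

Draw $\theta$ uniformly from a maximal $1/2$-separated subset of the unit sphere. This set has at least $2^{J-1}$ points, since its projection is a $1/2$-net of the unit ball of $\mathbb R^{J-1}$. Suppose that $\mathcal R<(c_*M^{-s}/4)^2$. By Lemma 3, rounding the $S_0$ coefficients of a suitable estimator recovers $\theta$ with probability at least $3/4$.

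**Case 1: (5) holds.** By Lemma 4, $\theta$ can be recovered in the Gaussian experiment with probability at least $1/2$. By Lemma 6 and $\beta\le m^{-s}$, the mutual information between $\theta$ and that experiment is at most
$$Nm^{-2s}J(12\eta)^{k+1}.$$
For large $C_2$, condition (5) makes this at most $J/10$. Fano's inequality bounds the probability of recovery by
$$\frac{J/10+\log2}{(J-1)\log2}.$$
This is below $1/2$ for large $m_1$, a contradiction.

**Case 2: $k\ge n$.** A client's instruments are uniform whatever the parameters are, so we may condition on them. One of the $k+1$ groups, say group $j$, contains none of the $n$ instruments. The client's data then depend on the parameters only through $(W_{j'})_{j'\ne j}$ and the vectors $\zeta$ of those groups, whose law is determined by these matrices.

If $j=k+1$, these matrices do not involve $\theta$. If $j\le k$, integrating out $O_j$ makes $\theta_k$ uniform and independent of the other rotations. In both cases the law of the data does not depend on $\theta$. Clients are independent given $\theta$, so recovery has probability at most $2^{1-J}$, a contradiction. ∎

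## C Proof of Theorem 1

Put $m_n=n^{2/\omega}$, so that $N_1=m_n^{2s}$. For real $x\ge1$, let $\mathcal S(x)$ be $\mathcal S$ with $N=x$, and let $M_*(x)$ solve $M^{2s}V_n(M)=x$. Then $M_*(x)\ge1$, because $V_n(1)\le3/4$, and $M_*(x)^{-2s}\asymp\mathcal S(x)$.

Suppose $x\ge N_1$. Then $y=(xn^2)^{1/(2s+\omega)}\ge m_n$, so $y^{2a+\kappa}\ge n$, and hence $y^{2s+2a+d}\le xn$. Thus the second summand of $\mathcal S(x)$ dominates the first. For $\Delta>0$ this gives
$$\mathcal S(x)\le2\mathcal H\,(x/N_\Delta)^{-2s/(2s+\omega)}\qquad(x\ge N_1). \tag{9}$$

**Upper bound.** Let $\ell=\ell(N/N_\Delta)$ and $k=\lfloor c_2\ell\rfloor$, where $c_2\le c_0$ and $C_1c_2^2\le1/2$. Put $N'=Ne^{-C_1k^2}$. If $k=0$, then $N'=N$. If $k\ge1$, then $N'\ge N_\Delta e^{\ell^2/2}$. Define
$$\bar m=\max\{1,c_02^km_n\},\qquad M=\min\{M_*(N'),\ \bar m\,\Delta^{-1/(s+a)}\},\qquad m=\min\{M,\bar m\}.$$
The pair $(m,k)$ is admissible, unless $c_02^km_n<1$. In that case $m=1$ and we use the pair $(1,0)$. Both hypotheses of Proposition 1 hold, so
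$$\mathcal R\lesssim M^{-2s}\lesssim\mathcal S(N')+4^{-sk}\mathcal H.$$
We have $4^{-sk}\lesssim e^{-c\ell}$. If $k=0$, then $\mathcal S(N')=\mathcal S$. If $k\ge1$, then (9) gives $\mathcal S(N')\lesssim\mathcal He^{-c\ell^2}\lesssim\mathcal He^{-c\ell}$. This proves the upper bound.

**Lower bound, sampling term.** Let $C_3=\max\{m_1,C_2\}$. Take $k=0$, and let $m=M$ be a power of two between $C_3M_*(N)$ and $2C_3M_*(N)$. Then $m^{2s}V_n(m)\ge C_2N$, so (5) holds and $\mathcal R\gtrsim\mathcal S$. If $\Delta=0$ or $N\le N_1$, then $\mathcal H\le\mathcal S$ and the proof is complete.

**Lower bound, heterogeneity term.** Now let $\Delta>0$ and $N>N_1$. Put $\ell=\ell(N/N_1)$ and $k=\lceil\ell\rceil\ge1$. Let $m$ be the least power of two that is at least $C_3e^{9k}m_n$. Let $M$ be the least power of two that is at least $m(2^k/\Delta)^{1/(s+a)}$. Then $k\le\log m$ and $2^k(m/M)^{s+a}\le\Delta$.

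If $\ell=n$, then $k=n$. Otherwise $Nm^{-2s}\le N/N_1\le e^{k^2}$. By (2), $V_n(m)\ge m/m_n\ge C_2e^{9k}$. Since $(k+1)^8\le e^{8k}$, the left side of (5) is at most $e^{k^2-k(k+1)}\le1$.

In both cases Proposition 2 applies, and
$$\mathcal R\gtrsim M^{-2s}\gtrsim\Delta^{2s/(s+a)}m_n^{-2s}e^{-Ck}\gtrsim\mathcal H\,e^{-C\ell(N/N_1)}.$$
Combining the two lower bounds proves the theorem. ∎
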